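# Small Attacks on Probabilistic Equivalence of Bounded Security Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy goals of security protocols are commonly stated as trace equivalences. When processes are not action-deterministic, an attack on such an equivalence may need messages of exponential size. For protocols that toss coins, the best known upper bound on checking indistinguishability is coNEXP.

We show that exponential attacks become unnecessary when all choices are made at random and probabilities are compared exactly. We consider replication-free processes with public channels, else branches, coin tosses and uniformly resolved races. The primitives are given by any subterm convergent theory, with or without exclusive or. In this setting, two processes that are not probabilistically trace equivalent are told apart by a test of polynomial size. The equivalence therefore belongs to the counting class $\mathsf{C_=P}\subseteq\mathsf{PSPACE}$. It is $\mathsf{C_=P}$-complete already for symmetric encryption. We also give a partial order reduction for this equivalence that assumes no determinism.

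## 1 Introduction

Anonymity, unlinkability and vote privacy all say that an attacker cannot tell two scenarios apart. In the symbolic model, the scenarios are processes of the applied $\pi$-calculus [2] and the requirement is trace equivalence. For a bounded number of sessions, a verifier faces two search spaces: the orders in which actions can be scheduled, and the messages that the attacker can send.

Both are easier to handle when the attacker knows which thread performs each action. Baelde, Delaune and Hirschi [4] showed that equivalent *action-deterministic* processes run in lockstep, and derived strong partial order reductions from this. They asked whether the assumption can be dropped at an acceptable cost. The question matters because anonymity is precisely about not knowing who acts. For ordinary trace equivalence the cost is high. Deciding it for constructor-destructor subterm convergent theories is coNEXP-complete [13], since a single message may have to defeat exponentially many runs at once.

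Ordinary trace equivalence only records which observations are possible. If races and internal choices are resolved at random, it is natural to require each observation to be equally *likely* on both sides. This is a stronger guarantee, and it is the usual one for action-deterministic processes without coins. So far it has not seemed easier to check. Chadha, Sistla and Viswanathan [9] placed secrecy and indistinguishability of bounded randomised protocols in coNEXP, and proved a matching lower bound for secrecy only.

*Contributions.* We work with the replication-free calculus of [4], extended with coin tosses, and resolve races uniformly. Primitives are described by an arbitrary subterm convergent theory, optionally combined with exclusive or. We prove the following about exact probabilistic trace equivalence.

- Inequivalent processes are distinguished by a test of polynomial size (Theorem 15). The bound holds although there are exponentially many runs, and the polynomial does not depend on the theory.
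- The equivalence is in $\mathsf{C_=P}$, hence in PSPACE, even when the theory is part of the input. It is $\mathsf{C_=P}$-hard for symmetric encryption, even without coins (Theorem 16).
- Among all interleavings of a given set of actions, it suffices to examine at most as many as there are partially ordered control-flow runs (Proposition 18).

The first result is the main one, and we reach it in two steps. *Isolation* turns an attack into a test that checks few equalities. *Cancellation* then shows that the success probability of a large test is a linear combination of those of smaller tests, with the same coefficients for both processes. We never need a small test that behaves like the large one in every run. In general no such test exists.

*Outline.* Section 2 presents the model, and Section 3 decomposes probabilities over symbolic runs. Isolation and cancellation are developed in Sections 4 and 5. Section 6 deals with complexity and interleavings. Section 7 covers related work and Section 8 concludes. Every proof that is only sketched in the body is given in full in the appendices.

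## 2 Model for security protocols

As in [4], all channels are public and all communication goes through the attacker.

### 2.1 Syntax

We use disjoint infinite sets of *channels*, *private names* $\mathcal N$, *attacker nonces* $\mathcal K$, *variables* $\mathcal X$ and *handles* $\mathcal W$. Let $\Sigma$ be a finite signature. Let $\mathcal R$ be a finite convergent rewrite system over $\Sigma$, mentioning no name or nonce. We assume that it is *subterm convergent* [1]: in each rule $l\to r$, the term $r$ is a proper subterm of $l$ or a ground normal form.

We treat two cases together. In the *plain case*, the equational theory $\mathsf E$ is generated by $\mathcal R$. In the *xor case*, terms may also use symbols $\oplus,\mathbf 0\notin\Sigma$, and $\mathsf E$ also says that $\oplus$ is associative and commutative, that $x\oplus\mathbf 0=x$, and that $x\oplus x=\mathbf 0$. *Messages* are terms over $\mathcal N\cup\mathcal K$. *Recipes* are terms over $\mathcal W\cup\mathcal K$.

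**Example 1.** Symmetric encryption is given by the rule $\mathsf{dec}(\mathsf{enc}(x,y),y)\to x$. Pairs with a selector are given by two constants $\mathsf a,\mathsf b$ and the rules $\mathsf{sel}(\mathsf a,\langle x,y\rangle)\to x$ and $\mathsf{sel}(\mathsf b,\langle x,y\rangle)\to y$.

Normal forms are defined by mutual induction. An *atom* is a name, a nonce, or a term $f(v_1,\dots,v_k)$ that is not an instance of a left-hand side, where $f\in\Sigma$ and the $v_i$ are values. In the plain case a *value* is an atom. In the xor case it is the sum of a finite set of atoms, a one-element sum being identified with its atom.

**Proposition 2.** *Every message is equal modulo $\mathsf E$ to a unique value. If $v_1,\dots,v_k$ are values and $f\in\Sigma$, then $f(v_1,\dots,v_k)$ either is an atom, or is $l\sigma$ for a rule $l\to r$ and has value $r\sigma$.*

**Definition 3.** Processes are generated by the following grammar, where $u,v$ are terms over $\mathcal N\cup\mathcal X$ and $p\in(0,1)$ is rational:

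$$
\begin{aligned}
P,Q::={}&0\ \mid\ (P\,|\,Q)\ \mid\ \mathtt{in}(c,x).P\ \mid\ \mathtt{out}(c,u).P\\
&\mid\ \mathtt{if}\ u=v\ \mathtt{then}\ P\ \mathtt{else}\ Q\ \mid\ \mathtt{let}\ x=u+_p v\ \mathtt{in}\ P.
\end{aligned}
$$

The last construct is a *coin toss*. It binds $x$ to $u$ with probability $p$, and to $v$ otherwise.

Throughout, $A$ and $B$ are closed processes in which no variable is bound twice. We write $n$ for the number of symbol occurrences in $A$, $B$ and $\mathcal R$, plus the sum of the arities in $\Sigma$. We write $\lambda$ for the maximum of $2$ and the rule sizes $|l|+|r|$. Thus $\lambda\le n$.

### 2.2 Semantics

A *thread* is a process that starts with an input or an output. A closed process is *unfolded* into a multiset of threads by splitting parallel compositions, removing $0$, evaluating conditionals modulo $\mathsf E$, and tossing coins independently. A configuration is a multiset of threads together with a *frame* $\Phi$, which maps finitely many handles to messages. An execution of $A$ starts by unfolding $A$, with the empty frame. The attacker then has two kinds of actions.

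- On $\mathtt{in}(c,M)$, a thread $\mathtt{in}(c,x).P$ is drawn uniformly among those that input on $c$. It is replaced by the unfolding of $P\{M\Phi/x\}$.
- On $\mathtt{out}(c,w)$, a thread $\mathtt{out}(c,u).P$ is drawn uniformly among those that output on $c$. It is replaced by the unfolding of $P$, and $w\mapsto u$ is added to the frame.

The execution blocks if there is no such thread.

A *trace* is a sequence of actions in which outputs use distinct handles and each recipe uses only handles of earlier outputs. Its *schedule* is what remains when the recipes are erased.

### 2.3 Equivalences

Frames with the same domain are *statically equivalent*, written $\Phi\sim\Psi$, when they satisfy the same equations between recipes modulo $\mathsf E$. Let $\Pr_A(\mathsf{tr},\Phi)$ be the probability that $A$ executes $\mathsf{tr}$ without blocking and reaches a frame statically equivalent to $\Phi$.

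**Definition 4.** The processes $A$ and $B$ are *probabilistically trace equivalent*, written $A\approx_p B$, when $\Pr_A(\mathsf{tr},\Phi)=\Pr_B(\mathsf{tr},\Phi)$ for all $\mathsf{tr}$ and $\Phi$. They are *trace equivalent*, written $A\approx B$, when these two probabilities are always both zero or both nonzero.

Clearly $\approx_p$ implies $\approx$. The two coincide on action-deterministic processes without coins: each action can then be served by at most one thread, so all probabilities are $0$ or $1$.

The definition also covers attackers who choose their actions according to the equalities seen so far. Such an attacker ends with the observation $(\mathsf{tr},\Phi)$ with probability $\Pr_A(\mathsf{tr},\Phi)$ if it is consistent with his strategy, and with probability $0$ otherwise.

**Example 5.** Let $A=\mathtt{out}(c,\mathsf a).\mathtt{out}(c,\mathsf b)\mid\mathtt{out}(c,\mathsf a)$ and $B=\mathtt{out}(c,\mathsf a).(\mathtt{out}(c,\mathsf a)\mid\mathtt{out}(c,\mathsf b))$. Then $A\approx B$. However, the second output is $\mathsf b$ with probability $1/4$ in $A$ and $1/2$ in $B$.

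**Example 6.** With the selector of Example 1, let $A=\mathtt{in}(c,x).\mathtt{out}(c,\mathsf a)$ and

$$
\begin{aligned}
B_q={}&\mathtt{in}(c,x).\ \mathtt{let}\ y_1=\mathsf a+_{1/2}\mathsf b\ \mathtt{in}\ \cdots\ \mathtt{let}\ y_q=\mathsf a+_{1/2}\mathsf b\ \mathtt{in}\\
&\mathtt{if}\ \mathsf{sel}(y_q,\dots\mathsf{sel}(y_1,x)\dots)=\langle y_1,\dots,y_q\rangle\ \mathtt{then}\ 0\ \mathtt{else}\ \mathtt{out}(c,\mathsf a).
\end{aligned}
$$

To refute $A\approx B_q$, the attacker must silence every run. His message must contain all $2^q$ tuples, so it is exponential even with sharing. To refute $A\approx_p B_q$, it is enough to silence one run, using a message of size $O(q)$.

In general, the effect of one run may be offset by other runs, on either side. Our task is to show that this cannot hide all small attacks.

## 3 Symbolic runs

We first separate probabilities from data. Fix a schedule, and execute $A$ along it without substituting variables, taking either branch of each conditional. A *symbolic run* $\rho$ is one sequence of decisions (threads, coins and branches) that completes the schedule. It records a list of instructions:

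- the reception of a variable $x$;
- an assignment $x:=u$ for a coin, or $w:=u$ for an output;
- a constraint $u=v$ or $u\ne v$.

Its *weight* $\pi_\rho$ is the product of the probabilities of its thread choices and coins. The weight does not depend on any recipe.

Given a trace $\mathsf{tr}$ with this schedule, we evaluate the receptions and assignments in order. This defines a frame $\Phi_\rho(\mathsf{tr})$, whether or not the constraints hold. The run is *feasible* on $\mathsf{tr}$ when they do. Set $\delta_\rho=\pi_\rho$ for runs of $A$ and $\delta_\rho=-\pi_\rho$ for runs of $B$. Executions of $\mathsf{tr}$ correspond exactly to feasible runs, so

$$
\Delta(\mathsf{tr},\Phi):=\Pr\nolimits_A(\mathsf{tr},\Phi)-\Pr\nolimits_B(\mathsf{tr},\Phi)=\sum_{\substack{\rho\text{ feasible on }\mathsf{tr}\\ \Phi_\rho(\mathsf{tr})\sim\Phi}}\delta_\rho. \tag{1}
$$

A run uses each construct of its process at most once. It makes at most $n$ decisions, each with at most $n$ options. The total number $N$ of runs of $A$ and $B$ on a schedule thus satisfies $N\le 2n^n$.

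**Lemma 7.** *Let $\mathsf{tr}$ and $\mathsf{tr}'$ have the same schedule, and recipes $M_i$ and $M_i'$ with $M_i\Phi=_{\mathsf E}M_i'\Phi$ for all $i$. Then $\Delta(\mathsf{tr},\Phi)=\Delta(\mathsf{tr}',\Phi)$.*

*Proof.* If $\Phi_\rho(\mathsf{tr})\sim\Phi$, then $M_i$ and $M_i'$ also agree on $\Phi_\rho(\mathsf{tr})$. By induction on its instructions, $\rho$ computes the same values on both traces. The same holds with the traces exchanged, so the two sums (1) have the same terms. ∎

## 4 Isolation

An equivalence class of frames is described by infinitely many equalities. Our first step replaces it by a finite test.

An *operand* over a set $S$ is an element of $S$ in the plain case, and the sum of a finite, possibly empty, subset of $S$ in the xor case. A family of values is *independent* when its members are pairwise distinct in the plain case, and linearly independent over $\mathbb F_2$ in the xor case.

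**Definition 8.** A *program* is a sequence of actions $\mathtt{out}(c,w)$ and $\mathtt{in}(c,e)$, *nonce gates* $z:=\kappa$ with $\kappa\in\mathcal K$, and *function gates* $z:=f(e_1,\dots,e_k)$ with $f\in\Sigma$. Here $e$ and the $e_i$ are operands over earlier handles and gates.

A *check* has the form $u=e$ or $u\ne e$, where $e$ is an operand and $u$ is an operand or a symbol of $\Sigma$ applied to operands. A *test* is a program with a finite set of checks.

A frame *passes* a test when it satisfies the checks and gives independent values to the gates.

Expanding the gates of a test $t$ yields a trace $\mathsf{tr}(t)$. A run $\rho$ passes $t$ when it is feasible on $\mathsf{tr}(t)$ and its frame passes $t$. We write $\Pr_A(t)$ for the total weight of the runs of $A$ that pass $t$, and

$$\Delta(t):=\Pr\nolimits_A(t)-\Pr\nolimits_B(t)=\sum_{\rho\text{ passes }t}\delta_\rho .$$

Whether a frame passes is invariant under $\sim$. Hence $A\approx_pB$ implies $\Delta(t)=0$ for all $t$.

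The independence condition forbids the attacker from computing the same thing twice. Without it, a run could depend on every step of an arbitrarily long detour, such as a chain of encryptions and decryptions.

**Lemma 9.** *If $\Delta(\mathsf{tr},\Phi)\ne0$, there is a test $t$ with the schedule of $\mathsf{tr}$ and at most $\log_2N$ checks such that $\Delta(t)\ne0$.*

*Proof sketch.* By Lemma 7 we may remove the computations that are redundant under $\Phi$. We then consider the classes of frames on which $\Delta$ is nonzero and the gates are independent. While at least two remain, we add gates that preserve independence, and one check that retains at most half of the classes, but at least one. See Appendix B. ∎

## 5 Cancellation

The test given by Lemma 9 may have arbitrarily many gates. To *cut* a function gate $z$ is to replace its definition by a fresh nonce $\kappa_z$. We write $t^T$ for the result of cutting all gates in a set $T$.

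**Example 10.** In Example 6, let $p(M)$ be the probability that $B_q$ answers the input $M$. Each run looks at only one component of a pair, so

$$p(\langle M_1,M_2\rangle)=p(\langle\kappa_1,M_2\rangle)+p(\langle M_1,\kappa_2\rangle)-p(\langle\kappa_1,\kappa_2\rangle).$$

The same identity holds for $A$. If the processes differ on the left-hand input, they differ on one of the three others.

We shall find such an identity for every sufficiently large test.

### 5.1 One run

A *circuit* is a sequence of nodes. Each node is defined as a name, a nonce, or a symbol of $\Sigma$ applied to operands over earlier nodes. Every circuit starts with a *preamble*, which builds the ground right-hand sides of $\mathcal R$ with one node per subterm. A node is *old* if its value is that of an operand over earlier nodes, and *new* otherwise. Nodes are cut in the same way as gates.

**Lemma 11.** *Let $C$ be a circuit with $q$ old nodes. There is a set $K$ of at most $\lambda q$ nodes such that, for every set $T$ of nodes disjoint from $K$, the circuits $C$ and $C^T$ satisfy the same equations between operands.*

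*Proof sketch.* Cutting creates no equation, because the fresh nonces can be substituted back. Conversely, all equations follow from one equation per old node. Each of these comes from one congruence step or one rewrite step, and uses at most $\lambda$ definitions. See Appendix C. ∎

**Lemma 12.** *Let $t$ be a test with $h$ checks, and $\rho$ a run on its schedule. There is a set $K$ of at most $\lambda(n+h+1)$ function gates such that, for every set $T$ of function gates disjoint from $K$, the run $\rho$ passes $t^T$ if and only if it passes $t$.*

*Proof.* We merge $\rho$ and $t$, along their common actions, into a circuit $C$. After the preamble, each gate becomes a node. So does each occurrence in $\rho$ of a name or of a symbol of $\Sigma$, and finally each symbol of $\Sigma$ in a check. Variables and handles are replaced by the operands they stand for. At most $n+h$ nodes are not gates.

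Whether $\rho$ passes $t$ is determined by the equations between operands of $C$. Moreover, the circuit obtained from $\rho$ and $t^T$ is $C^T$.

The values of the new nodes form a maximal independent family of node values. So if the gates are independent, there are at least as many new nodes as gates, and hence at most $n+h$ old nodes. We apply Lemma 11 and keep the function gates of the resulting set.

Otherwise, take the shortest prefix of $C$ whose gates are dependent. Its gates, except the last, are independent, so it has at most $n+h+1$ old nodes. We apply Lemma 11 to this prefix. The dependency survives in $C^T$, and $\rho$ passes neither test. ∎

### 5.2 All runs

Different runs protect different gates, and together they may protect all of them. We therefore look for a set of gates on which the alternating sum of every run vanishes.

**Definition 13.** Let $S$ be a finite set and $d\ge1$ an integer. A function $F:2^S\to\mathbb R$ is *$d$-stable* if, for every $T\subseteq S$, there is $K(T)\subseteq S\setminus T$ with $|K(T)|\le d$ such that $F(T\cup V)=F(T)$ for all $V\subseteq S\setminus K(T)$.

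**Lemma 14.** *Let $F_1,\dots,F_N$ be $d$-stable, and let $m\geq 1$ be an integer with $2^m>N$ and $|S|\ge6dm$. There is $U\subseteq S$ of size $m$ such that*

$$\sum_{V\subseteq U}(-1)^{|V|}F_i(V)=0\qquad\text{for all }i.$$

*Proof.* For a $d$-stable $F$ and disjoint sets $T,U$, let

$$D_UF(T)=\sum_{V\subseteq U}(-1)^{|V|}F(T\cup V).$$

We show by induction on $j$ that, for every $T$, at most $(3d)^j$ sets $U\subseteq S\setminus T$ of size $j$ satisfy $D_UF(T)\ne0$. This is clear for $j=0$.

Let $j\ge1$, and split such a set into $U_0=U\cap K(T)$ and $U_1=U\setminus U_0$. The set $U_0$ is nonempty, since otherwise all values $F(T\cup V)$ would be equal and the sum would vanish. Furthermore,

$$D_UF(T)=\sum_{V\subseteq U_0}(-1)^{|V|}D_{U_1}F(T\cup V),$$

so $D_{U_1}F(T\cup V)\ne0$ for some $V\subseteq U_0$. We choose $U_0$, then $V$, then $U_1$, and use the induction hypothesis at $T\cup V$. The number of sets $U$ is at most

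$$\sum_{i=1}^{j}\binom di2^i(3d)^{j-i}\le(3d)^j\sum_{i\ge1}\frac{(2/3)^i}{i!}=(3d)^j(e^{2/3}-1)<(3d)^j .$$

Now take $T=\emptyset$ and $j=m$. At most $N(3d)^m$ sets of size $m$ give a nonzero sum for some $F_i$. The total number of sets of size $m$ is at least $(|S|/m)^m\ge2^m(3d)^m$, which is larger. ∎

**Theorem 15.** *Let $A$ and $B$ be processes as in Definition 3, over a subterm convergent theory with or without exclusive or. Let $m=\lfloor\log_2(2n^n)\rfloor+1$. Then $A\not\approx_pB$ if and only if $\Pr_A(t)\ne\Pr_B(t)$ for some test $t$ with*

- *fewer than $m$ checks,*
- *fewer than $6\lambda m(n+m)=O(\lambda n^2\log^2n)$ function gates, and*
- *total size bounded by a fixed polynomial in $n$.*

*Proof.* The "if" direction was noted in Section 4. Suppose that $A\not\approx_pB$. By Lemma 9, some test $t$ with fewer than $m$ checks has $\Delta(t)\ne0$. Choose one whose set $S$ of function gates is as small as possible.

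For each run $\rho$ on its schedule and each $T\subseteq S$, let $F_\rho(T)$ be $1$ if $\rho$ passes $t^T$, and $0$ otherwise. Applying Lemma 12 to each test $t^T$ shows that $F_\rho$ is $d$-stable for $d=\lambda(n+m)$.

Assume that $|S|\ge6dm$. Lemma 14 gives a nonempty $U\subseteq S$ such that

$$\sum_{V\subseteq U}(-1)^{|V|}\Delta(t^V)=\sum_\rho\delta_\rho\sum_{V\subseteq U}(-1)^{|V|}F_\rho(V)=0 .$$

The term for $V=\emptyset$ is nonzero, so $\Delta(t^V)\ne0$ for some nonempty $V$. The test $t^V$ has the same checks and fewer function gates, a contradiction. Hence $|S|<6dm$.

It remains to bound the number of nonce gates. Some run passes $t$, so these gates carry distinct nonces. We move them to the start of the program. The test has at most $o=n+(|S|+m)(n+1)$ operands. In the plain case, these mention at most $o$ nonce gates.

In the xor case, let $L$ be the vector space spanned by the nonces of $t$. The nonce gates occurring in an operand sum to an element of $L$, its *nonce part*. Choose a linear bijection $\gamma$ of $L$ that maps all nonce parts into the span of at most $o$ of the nonces. Replace each nonce part by its image.

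Since $\mathsf E$ mentions no nonce, $\gamma$ extends to an automorphism of the algebra of values that fixes private names. By induction along any run, the replacement applies $\gamma$ to the values of all operands, variables, handles and function gates. The nonce gates still form a basis of $L=\gamma(L)$. Feasibility, checks and independence are therefore unchanged.

In both cases we finally delete the nonce gates that no operand mentions. Their nonces occur in no other value, so the same runs pass. We are left with at most $|S|+o$ gates and $o$ operands, each operand having at most $n+|S|+o$ summands. ∎

The proof never uses the values of the weights. It applies unchanged to any other way of weighting symbolic runs that is independent of the recipes, for instance to a biased scheduler.

## 6 Application

### 6.1 Complexity

A language is in $\mathsf{C_=P}$ when it is the set of inputs on which two $\#\mathsf P$ functions agree [16]. We have $\mathsf{coNP}\subseteq\mathsf{C_=P}\subseteq\mathsf{PSPACE}$. Coin probabilities are written in binary.

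**Theorem 16.** *For processes as in Definition 3, with or without exclusive or, the following hold.*

1. *Deciding $A\approx_pB$ is in $\mathsf{C_=P}$ for every subterm convergent theory. This remains true when $\Sigma$ and $\mathcal R$, promised to be subterm convergent, are part of the input.*
2. *The problem is $\mathsf{C_=P}$-hard for the single rule $\mathsf{dec}(\mathsf{enc}(x,y),y)\to x$, even for processes without coins in which at most two threads compete for any action.*

*Proof sketch.* By Theorem 15, equivalence holds exactly when $\sum_t\Delta(t)^2=0$, where $t$ ranges over small tests. Once denominators are cleared, this is an exponential sum of integers computable in polynomial time. For hardness, races between pairs of ciphertexts produce a hidden uniform assignment, and the protocol answers when it satisfies a given formula. See Appendix D. ∎

### 6.2 Partial order reduction

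Equation (1) also lets us discard interleavings. Fix a finite, totally ordered set $X$ of *events*, that is, occurrences of actions. An *ordering* of $X$ is a trace that lists each event once. Orderings are compared lexicographically.

The *history* of a symbolic run records its side ($A$ or $B$), the construct that serves each event, and the outcome of each coin and conditional reached. It forgets the order of the events. Let $H(X)$ be the set of histories of runs, feasible or not, on orderings of $X$.

On a given ordering $\mathsf{tr}$, each history comes from at most one run. Let $\pi(\mathsf{tr})\in\mathbb Q^{H(X)}$ list the weights of these runs, with $0$ for the histories that do not occur.

**Definition 17.** An ordering $\mathsf{tr}$ is *reduced* when $\pi(\mathsf{tr})$ is not a linear combination of the vectors of smaller orderings of the same events.

**Proposition 18.** *Let $A$ and $B$ be processes as in Definition 3.*

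1. *If $\Delta(\mathsf{tr},\cdot)$ vanishes for all reduced orderings of $X$, it vanishes for all orderings of $X$.*
2. *At most $|H(X)|$ orderings of $X$ are reduced.*
3. *Every prefix of a reduced ordering is reduced.*

*Proof sketch.* The feasibility and the frame of a run depend only on its history, so $\Delta(\mathsf{tr},\Phi)$ is a linear function of $\pi(\mathsf{tr})$. Appending an event also acts linearly on these vectors. See Appendix D. ∎

Being reduced depends on the recipes only through the handles they mention, so it can be determined without constraint solving. By the third item, a forward exploration may abandon a trace as soon as it is not reduced.

## 7 Related Work

We first compare our results with those on equivalences without probabilities, then with those on randomised protocols. We end with the origins of the proof techniques.

### 7.1 Equivalences without probabilities

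For subterm convergent theories, Baudet [6] and Chevalier and Rusinowitch [15] decide equivalence of constraint systems. Cheval, Cortier and Delaune [10] lift this to determinate processes without else branches. Cheval, Kremer and Rakotonirina [13] handle arbitrary bounded processes for constructor-destructor theories, and prove coNEXP-completeness. Example 6 illustrates the mechanism behind such lower bounds, in which a large message is inspected at a position hidden from the attacker.

Our calculus and our starting question come from [4]. Its authors later removed action-determinism by means of persistent and sleep sets [5]. Another approach strengthens trace equivalence by matching sessions [12]. We also strengthen it, but in such a way that every violation is a statistical difference that the attacker can observe. Our theorems concern this stronger relation. They do not bound the size of witnesses for ordinary trace equivalence of general processes.

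### 7.2 Randomised protocols

The closest work is that of Chadha, Sistla and Viswanathan [9], with its coNEXP upper bound for indistinguishability. Algorithms and a tool followed in [7]. Cheval, Crubillé and Kremer [11] study equivalences and schedulers in a probabilistic applied $\pi$-calculus, including trace equivalence of fully probabilistic processes. These calculi differ from ours in their treatment of messages and scheduling, and we do not claim a formal translation.

We know of no earlier polynomial bound on attacks, or PSPACE upper bound, for probabilistic equivalence against an attacker with unbounded messages. Nor do we know of an earlier decision procedure for it with exclusive or.

There is no conflict with the coNEXP-hardness of secrecy in [9]. That problem compares a probability with a threshold. Cancellation preserves the fact that a difference is nonzero, but not its magnitude.

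### 7.3 Proof techniques

Replacing the irrelevant parts of an attack is a classical idea, used for secrecy in [19], with exclusive or in [14], and for equivalence in [15]. Lemma 11 belongs to this tradition. Applied to all runs together, such an argument gives a bound proportional to $N$. Isolation and cancellation replace this factor by a polynomial in $\log N$.

The halving argument of Lemma 9 is folklore. Definition 13 resembles stable sample compression in learning theory [8]. The counting in Lemma 14 is modelled on Razborov's proof [18] of Håstad's switching lemma [17]. Removing a universal quantifier by a sum of squares is standard in counting complexity. Proposition 18 combines the lexicographic representatives of [4] with Tzeng's basis construction for probabilistic automata [20].

## 8 Conclusion

For bounded protocols over subterm convergent theories, with or without exclusive or, exact probabilistic trace equivalence has polynomial-size attacks and lies in $\mathsf{C_=P}$. No determinism assumption is needed, and the complexity bound is tight.

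Several questions remain. The advantage of the small test may be exponentially smaller than that of the best attack, so approximate notions of privacy call for other ideas. Our argument depends on the primitives mainly through Lemma 12, and we would like to know whether it extends to Diffie–Hellman exponentiation. Finally, we have not implemented the procedure. Its form suggests building a verifier around a model counter.

## A Values

*Proof of Proposition 2.* In the plain case, values are the normal forms for $\mathcal R$, and the first claim is convergence.

In the xor case, regard names, nonces and values that are not atoms as free constants. The values are then exactly the $\mathcal R$-normal $\Sigma$-terms over these constants. Interpret each $f\in\Sigma$ by normalisation, $\oplus$ by symmetric difference, and $\mathbf 0$ by the empty sum. Since $\mathcal R$ is convergent, this is a model of $\mathsf E$. By induction, every message is equal modulo $\mathsf E$ to its interpretation, and every value is its own interpretation. This gives existence and uniqueness.

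If $f(v_1,\dots,v_k)=l\sigma$, then $r\sigma$ is a subterm of some $v_i$ or a ground normal form. In both cases it is a value. ∎

## B Isolation

*Proof of Lemma 9.* We first build a program, and then add checks.

*Step 1.* Go through $\mathsf{tr}$ in order. Just before each input, process the subterms of its recipe from the leaves up. We represent each of them by an operand with the same value under $\Phi$.

A handle represents itself. In the xor case, $\mathbf 0$ is represented by the empty sum, and a sum by the sum of the representatives. Any other subterm becomes, once its arguments are represented, an expression $u$ of the form $\kappa$ or $f(e_1,\dots,e_k)$. If $u$ has the same value under $\Phi$ as an operand over the existing gates, we use that operand. Otherwise we add the gate $z:=u$.

The gates of the resulting program are independent under $\Phi$. By Lemma 7, its trace $\mathsf{tr}'$ satisfies $\Delta(\mathsf{tr}',\Phi)\ne0$.

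*Step 2.* From now on we only append gates at the end of the program, so $\mathsf{tr}'$ stays fixed. Partition the runs that are feasible on $\mathsf{tr}'$ by static equivalence of their frames. Call a class *unbalanced* if its $\delta_\rho$ have a nonzero sum. Each class passes or fails a test as a whole.

Let $Z$ be the set of unbalanced classes that pass the current test. Initially there is no check, and $1\le|Z|\le N$.

Suppose that $|Z|\ge2$. Say that an equation *splits* $Z$ if it holds in some classes of $Z$ but not in all. Some equation $M=M'$ between recipes splits $Z$. We process the subterms of $M$ and $M'$ from the leaves up, maintaining two invariants in every class of $Z$: the gates are independent, and each processed subterm has the same value as its representative.

Handles, sums and $\mathbf 0$ are treated as in Step 1. A nonce that already has a gate is represented by it. Any other nonce occurs neither in the frames nor in the values of the gates, so we can add a gate for it. For $u=f(e_1,\dots,e_k)$, consider the equations $u=e$, where $e$ is an operand over the existing gates.

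- If one of them splits $Z$, stop.
- Otherwise, if one of them holds throughout $Z$, represent the subterm by $e$.
- Otherwise none of them holds in any class of $Z$. Add the gate $z:=u$, which preserves independence.

If we never stop, the equation between the representatives of $M$ and $M'$ splits $Z$. Either way we obtain a splitting equation that has the form of a check.

The new gates have not changed $Z$: its classes still pass, and adding a gate cannot make a failing class pass. We now add the equation or its negation as a check, whichever retains fewer classes of $Z$. The new set $Z$ is nonempty and at most half as large.

After at most $\log_2N$ rounds, exactly one unbalanced class passes. All other passing classes contribute zero, so $\Delta(t)\ne0$. ∎

## C Cancellation

*Proof of Lemma 11.* Let $z_1,z_2,\dots$ be the nodes of $C$. Write $\mathrm{val}$ for values in $C$, and $\mathcal V_j$ for the set of values of operands over $z_1,\dots,z_j$. Call a node *constructive* if its definition, with operands replaced by their values, is an atom. Preamble nodes are constructive.

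For each node $z_j$ that is not constructive, fix a rule $l\to r$ and a substitution $\sigma$ as in Proposition 2. Let $\mathrm{Sub}_j$ consist of the proper subterms of $l$ and the subterms of $r$.

*Structure of $C$.* We prove the following by induction on $j$.

(a) If $z_j$ is not constructive, then $u\sigma\in\mathcal V_{j-1}$ for all $u\in\mathrm{Sub}_j$. In particular, $z_j$ is old.

(b) Every atom in $\mathcal V_j$ is the value of a constructive node among $z_1,\dots,z_j$.

For (a), the arguments of $l\sigma$ are values of operands, so they lie in $\mathcal V_{j-1}$. So does $r$ when it is ground, thanks to the preamble. Now let $u=g(u_1,\dots,u_k)\in\mathrm{Sub}_j$ with $u\sigma\in\mathcal V_{j-1}$. Then $u\sigma$ is an atom. By (b) for $j-1$, it is the value of an earlier constructive node

$$y_u:=g(e'_1,\dots,e'_k),\qquad\text{with }\mathrm{val}(e'_i)=u_i\sigma .$$

Thus $u_i\sigma\in\mathcal V_{j-1}$, and (a) follows by descending through $l$ and $r$.

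For (b), note that by (a) all new nodes up to $z_j$ are constructive. Every element of $\mathcal V_j$ is the value of an operand over new nodes. An atom that is a sum of distinct atoms is one of them, which gives (b).

*Choice of $K$.* For each old node $z_j$, we put $z_j$ in $K$, together with the following nodes.

- If $z_j$ is constructive, its value is an atom of $\mathcal V_{j-1}$. We add an earlier constructive node $y$ with this value, which exists by (b).
- Otherwise we add the nodes $y_u$, for all $u\in\mathrm{Sub}_j$ that are not variables.

Each old node contributes at most $\lambda$ nodes. Let $T$ be disjoint from $K$, and write $\mathrm{val}^T$ for values in $C^T$.

*Equations of $C^T$ hold in $C$.* Substitute $\mathrm{val}(z)$ for $\kappa_z$, for each $z\in T$. This respects $\mathsf E$. By induction on the nodes, it sends $\mathrm{val}^T(e)$ to $\mathrm{val}(e)$, modulo $\mathsf E$, for every operand $e$.

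*Equations of $C$ hold in $C^T$.* We prove this for operands over $z_1,\dots,z_j$, by induction on $j$. By the induction hypothesis, setting

$$\theta(\mathrm{val}(e))=\mathrm{val}^T(e)$$

for operands $e$ over $z_1,\dots,z_{j-1}$ defines a map $\theta$ on $\mathcal V_{j-1}$.

If $z_j$ is new, it occurs on both sides of a true equation or on neither. The equation is then trivial, or amounts to one over earlier nodes.

If $z_j$ is old, we have $\mathrm{val}(z_j)=\mathrm{val}(e_0)$ for an operand $e_0$ over earlier nodes. It suffices to prove

$$\mathrm{val}^T(z_j)=\theta(\mathrm{val}(z_j)). \tag{2}$$

Indeed, $z_j=e_0$ then holds in both circuits, and $z_j$ can be eliminated from any equation.

Suppose first that $z_j$ is constructive. Then $z_j$ and $y$ are defined as the same name or nonce, or they apply the same symbol to operands with equal values in $C$. These operands have equal values in $C^T$ by induction. Neither node is cut, so $\mathrm{val}^T(z_j)=\mathrm{val}^T(y)$. This is (2).

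Suppose now that $z_j$ is not constructive, with $l=f(l_1,\dots,l_k)$. Define $\sigma'$ on the variables of $l$ by $x\sigma'=\theta(x\sigma)$, which makes sense by (a). We claim that $\theta(u\sigma)=_{\mathsf E}u\sigma'$ for all $u\in\mathrm{Sub}_j$. This is immediate for variables. For $u=g(u_1,\dots,u_{k'})$, the node $y_u$ is not cut, so by induction on $u$,

$$\theta(u\sigma)=\mathrm{val}^T(y_u)=_{\mathsf E}g(\theta(u_1\sigma),\dots,\theta(u_{k'}\sigma))=_{\mathsf E}u\sigma' .$$

Since $z_j$ is not cut either,

$$\mathrm{val}^T(z_j)=_{\mathsf E}f(\theta(l_1\sigma),\dots,\theta(l_k\sigma))=_{\mathsf E}l\sigma'=_{\mathsf E}r\sigma'=_{\mathsf E}\theta(r\sigma).$$

As $r\sigma=\mathrm{val}(z_j)$, this proves (2). ∎

## D Application

### D.1 Upper bound

*Proof of Theorem 16(1).* We first show that one can decide in polynomial time whether a run passes a test. Build the circuit of Lemma 12 and evaluate it node by node. We store each value as the unique operand over new nodes that has this value. By Appendix C, new nodes are constructive, so the head symbol and the arguments of a stored atom can be read from its definition.

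To evaluate a node, we try to match each left-hand side from the root down. At a function symbol, the current value must be a single new node with that head. At a repeated variable, we compare stored operands. If a rule matches, the result is a value met during the matching or built in the preamble. If no rule matches, the node is constructive, and comparing it with the earlier new nodes tells whether it is old.

Constraints and checks are then comparisons of stored operands. Independence is decided by comparisons in the plain case and by Gaussian elimination in the xor case.

Let $Q$ be $(n!)^n$ times the product of the denominators of all coin probabilities. Each $Q\delta_\rho$ is an integer computable in polynomial time. By Theorem 15, $A\approx_pB$ holds exactly when

$$\sum_t(Q\Delta(t))^2=\sum_t\ \sum_{\rho,\rho'\text{ both passing }t}(Q\delta_\rho)(Q\delta_{\rho'})$$

is zero, where $t$ ranges over the encodings of tests up to a suitable polynomial length. Each run is encoded uniquely by its sequence of decisions.

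The right-hand side sums a polynomial-time integer function over strings of polynomial length. The sum of its positive terms and the sum of the absolute values of its negative terms are therefore $\#\mathsf P$ functions. Equivalence holds exactly when they agree. ∎

### D.2 Lower bound

*Proof of Theorem 16(2).* Every $\#\mathsf P$ function reduces to counting the models of a CNF formula, in a way that preserves the count [3, Chapter 17]. It is therefore $\mathsf{C_=P}$-hard to decide whether two CNF formulas $\varphi$ and $\psi$ have equally many models. By padding with variables fixed by unit clauses, we assume that both use the variables $1,\dots,q$. We also assume that each clause is nonempty and mentions no variable twice.

Take distinct private names $k_i,\nu_i^0,\nu_i^1$ and $\nu$, and distinct channels $c_0,\dots,c_q$. Let $\mu_i^b=\mathsf{enc}(\nu_i^b,k_i)$. We code tuples by nested applications of $\mathsf{enc}$, which is injective on values. Define

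$$A_\varphi=V_\varphi\ \Big|\ \prod_{i=1}^q\big(\mathtt{out}(c_i,\mu_i^0)\mid\mathtt{out}(c_i,\mu_i^1)\big),$$

where the sequential process $V_\varphi$ does the following.

1. It receives $x_1,\dots,x_q$ on $c_0$.
2. For each $i$, it stops unless $\mathsf{enc}(\mathsf{dec}(x_i,k_i),k_i)=x_i$.
3. For each clause, falsified by giving the values $b_1,\dots,b_j$ to the variables $i_1,\dots,i_j$, it stops if $\langle x_{i_1},\dots,x_{i_j}\rangle=\langle\mu_{i_1}^{b_1},\dots,\mu_{i_j}^{b_j}\rangle$.
4. It outputs $\nu$ on $c_0$.

Each conditional has one branch equal to $0$, so $A_\varphi$ has polynomial size.

We first determine which inputs survive step 2. The equation there holds exactly when the value of $x_i$ has the form $\mathsf{enc}(v,k_i)$. Let $\mathcal D$ be the least set of values that contains the nonces and all $\mu_i^b$, contains each atom $\mathsf{enc}(v,v')$ or $\mathsf{dec}(v,v')$ with $v,v'\in\mathcal D$, and is closed under sums in the xor case.

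No private name is in $\mathcal D$. So no $\mu_i^b$ can be decrypted with a key in $\mathcal D$, and a successful decryption with both arguments in $\mathcal D$ returns an element of $\mathcal D$. Hence all inputs have values in $\mathcal D$. The only elements of $\mathcal D$ of the form $\mathsf{enc}(v,k_i)$ are $\mu_i^0$ and $\mu_i^1$.

The only random choices are the races on $c_1,\dots,c_q$. We draw them in advance as a uniform vector $r\in\{0,1\}^q$, where $\mu_i^{r_i}$ is sent first on $c_i$. Call a schedule *admissible* if it consists of at most two outputs on each $c_i$ with $i\ge1$, at most $q$ inputs on $c_0$, and at most one output on $c_0$, placed after $q$ inputs. Other schedules always block.

For an admissible schedule, let $\Phi_r$ be the frame obtained if the execution does not block. It depends neither on the recipes nor on $\varphi$. It is the image of $\Phi_0$ under the renaming that exchanges $\nu_i^0$ and $\nu_i^1$ whenever $r_i=1$. All the $\Phi_r$ are thus statically equivalent.

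An admissible trace without the output on $c_0$ is executed with probability $1$, whatever the formula. Consider a trace with that output, and with recipes $M_1,\dots,M_q$.

- Suppose that, for some $i$, the value of $M_i\Phi_0$ is neither $\mu_i^0$ nor $\mu_i^1$. By renaming, the same is true under every $\Phi_r$. The probability is $0$, whatever the formula.
- Otherwise $M_i\Phi_0=_{\mathsf E}\mu_i^{a_i}$ for all $i$, and $M_i\Phi_r=_{\mathsf E}\mu_i^{a_i+r_i}$, with addition modulo $2$. The output takes place exactly when $a+r$ satisfies $\varphi$. Its probability is the number of models of $\varphi$ divided by $2^q$.

The second case does occur, since the attacker can forward one output from each $c_i$. Therefore $A_\varphi\approx_pA_\psi$ if and only if $\varphi$ and $\psi$ have equally many models. ∎

### D.3 Partial order reduction

*Proof of Proposition 18.* (1) Consider two runs with the same history, on orderings of $X$. They have the same instructions up to order, and each received variable has the same recipe in both. The definitions of the variables and handles form an acyclic system, which has a unique solution. The runs therefore have the same frame, and one is feasible exactly when the other is.

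By equation (1), for each $\Phi$ there is then a vector $\varepsilon_\Phi\in\{-1,0,1\}^{H(X)}$ such that

$$\Delta(\mathsf{tr},\Phi)=\varepsilon_\Phi\cdot\pi(\mathsf{tr})$$

for all orderings $\mathsf{tr}$ of $X$. By induction on the lexicographic order, every $\pi(\mathsf{tr})$ is a linear combination of vectors of reduced orderings. The claim follows.

(2) The vector of a reduced ordering is outside the span of those of smaller orderings. These vectors are thus linearly independent in $\mathbb Q^{H(X)}$.

(3) Let $\mathsf{tr}.\alpha$ be an ordering of $X$, and let $X'=X\setminus\{\alpha\}$. The threads present after a run on $\mathsf{tr}$ are determined by its history. So are the ways of extending the run by $\alpha$, and the factors by which they multiply its weight. There is therefore a linear map $\Lambda$ with $\pi(\mathsf{tr}'.\alpha)=\Lambda\,\pi(\mathsf{tr}')$ for every ordering $\mathsf{tr}'$ of $X'$.

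If $\mathsf{tr}$ is not reduced, write $\pi(\mathsf{tr})=\sum_ia_i\,\pi(\mathsf{tr}_i)$ with each $\mathsf{tr}_i$ smaller than $\mathsf{tr}$. Then $\pi(\mathsf{tr}.\alpha)=\sum_ia_i\,\pi(\mathsf{tr}_i.\alpha)$, and each $\mathsf{tr}_i.\alpha$ is an ordering of $X$ smaller than $\mathsf{tr}.\alpha$. Hence $\mathsf{tr}.\alpha$ is not reduced. ∎
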